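# The Optimal Size of Differentially Private Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a confidence region can be when it is computed from a differentially private release. A curator holds $n$ draws from $N(\mu,\Sigma)$ in $\mathbb R^d$, with both parameters unknown, and publishes one $(\varepsilon,\delta)$-private summary. An analyst then needs a region for $k$ linear contrasts of $\mu$ that the curator did not know. Let $\kappa^*$ be the best achievable ratio between the volume radius of this region and that of the non-private ellipsoid. For $n\ge\widetilde\Omega(d/\varepsilon^2)$, where private point estimation is essentially free, we prove that up to an additive $O(\log d)$,

$$\log\kappa^*=\widetilde\Theta\left(\min\left\{\frac{kd^2}{(n\varepsilon)^2},\ \frac{d^{3/2}}{n\varepsilon}\right\}\right).$$

The lower bound covers arbitrary releases and regions of arbitrary shape. The upper bound is attained in polynomial time. It follows that publishing about $k$ replicates, at a $\sqrt k$ composition cost, is optimal up to logarithmic factors. It also follows that private inference is strictly harder than private estimation: with $n=d^{1.1}$, the mean can be released with negligible noise, yet every private confidence region for it is too large by a factor $\exp(\Omega(d^{0.4}))$ in the worst case.

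## 1 Introduction and related work

A confidence region reports which parameter values are compatible with the data. It is judged by its coverage and by its size, classically its volume. Without privacy constraints, a good region costs no more data than a good estimate. For a Gaussian mean in $\mathbb R^d$, the sample mean and covariance of $O(d)$ observations give Hotelling's ellipsoid for any set of contrasts that a later reader cares about.

**Differential privacy.** Much work aims for the same convenience under differential privacy (DP) [1]. Karwa and Vadhan [2] treat the univariate Gaussian mean, and [3–5] develop private versions of the bootstrap. Our starting point is the framework of Shoham, Shenfeld, Velner-Harris and Ligett [6]. It converts a private scalar estimator with lower-order noise into an asymptotically valid and tight interval, by publishing the estimator's values on $T$ subsamples. These replicates can be reused for further analyses. The authors identify composition across them, which costs a factor of about $\sqrt T$, as the main practical constraint. Pandey, Sarkar, Loh and Mukherjee [7] avoid this factor when only the radius of a ball in a prespecified norm is wanted.

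Two questions remain. Can an accurate private estimator always be given an accurate private confidence region? And must a reusable release pay for composition, or would some other summary be cheaper than replicates?

In high dimension, the mean can be privately estimated to the non-private Mahalanobis accuracy from $\widetilde O(d)$ samples at constant $\varepsilon$ [8–10]. Estimating the covariance to constant spectral accuracy takes $\widetilde\Theta(d^{3/2})$ samples [9, 11, 12]; see also [13]. The covariance lower bounds do not answer our questions. A small region need not be an ellipsoid, and a release that serves each query with good probability need not describe $\Sigma$ as a whole. Private generation of several Gaussian draws is studied in [9, 14, 15]. There the form of the output is prescribed, whereas we allow any output.

**Our approach.** The upper bound uses *graded* replicates (Algorithm 1). We split the coordinates into blocks and make the noise geometrically larger from each block to the next. This hides a record's effect on the relations between blocks, so privacy is paid only within blocks. More blocks mean a smaller privacy cost and a larger region. With one block, this is essentially the Gaussian sampling mechanism of [9, 14].

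> **Algorithm 1: `GradedRep`** (parameters and matrices are defined in Section 3)
>
> 1. On the first half of the data, compute the private mean $\hat\mu$ of Lemma 2.3.
> 2. From the second half, form $\lfloor n/4\rfloor$ disjoint differences $(\omega-\omega')/\sqrt2$. Subsample $N$ of them without replacement, obtaining $x_1,\dots,x_N$.
> 3. Run the filter, obtaining a score and an index set $I$. Abort if $\mathrm{score}=R$ or $\mathrm{score}+\mathrm{Lap}(2)>R/2$.
> 4. If $k+\Lambda\le w$, set $F=L_I\Delta G/\sqrt T$. Otherwise set $F=L_ID\Delta(\mathrm{Id}+U)\Delta^{-1}$.
> 5. Release $(\hat\mu,F)$.

The lower bound shows that every release behaves like a set of replicates. We Fourier transform the square root of the joint density of the parameter and the output, in a block of regression coefficients. This produces a random matrix with about $k$ columns. Accuracy forces its first rows to have many singular values that are not too small. Privacy forces its later rows to grow geometrically, and also bounds its norm. The reduction is similar in spirit to results showing that streaming algorithms can be replaced by linear sketches [16, 17].

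**Contributions.** Let

$$\ell=\min\left\{\frac{kd^2}{(n\varepsilon)^2},\ \frac{d^{3/2}}{n\varepsilon}\right\},\qquad \Lambda=\lceil\log(1/\delta)\rceil .$$

We prove that $c\,\ell-C\log d\le\log\kappa^*\le C+C\Lambda^6\ell$ (Theorems 3.1, 3.2 and 4.1). Ignoring logarithms, and assuming $n\gtrsim d/\varepsilon^2$, there are three regimes.

| Sample size | $\log\kappa^*$ |
|---|---|
| $n\varepsilon\ge d\sqrt k$ | $O(1)$ |
| $k\sqrt d\le n\varepsilon\le d\sqrt k$ | $kd^2/(n\varepsilon)^2$ |
| $n\varepsilon\le k\sqrt d$ | $d^{3/2}/(n\varepsilon)$ |

This answers both questions. Any general conversion of private estimators into releases supporting $k$-dimensional regions must, in some models, increase the sample size by a factor $\widetilde\Omega(\sqrt k)$. This holds even if the regions may be polynomially too large, and replicates achieve this factor for the Gaussian mean.

## 2 Preliminaries and notation

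We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value. Fix $\alpha\in(0,1/2)$. The letters $c,C$ denote positive constants that depend at most on $\alpha$. Throughout, $d\ge2$, $1\le k\le d$ and $0<\varepsilon\le1$. Running times refer to exact real arithmetic.

### 2.1 Confidence regions

For a $k\times d$ matrix $A$ of rank $k$, let

$$W_{A,\Sigma}=\{u\in\mathbb R^k:\ u^\top(A\Sigma A^\top)^{-1}u\le k/n\}.$$

Up to translation and a constant dilation, this is the non-private confidence ellipsoid for $A\mu$.

**Definition 2.1 (Inflation).** A *procedure* consists of a mechanism that maps $n$ records to a release $Y$, and a jointly measurable family of sets $\mathcal C(Y,A)\subseteq\mathbb R^k$. It has *inflation* $\kappa\ge1$ if, for all $\mu$, all $\Sigma\succ0$ and all $A$ of rank $k$, i.i.d. $N(\mu,\Sigma)$ records give

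$$\mathbb P\big(A\mu\in\mathcal C(Y,A)\ \text{ and }\ \operatorname{vol}\mathcal C(Y,A)\le\kappa^k\operatorname{vol}W_{A,\Sigma}\big)\ge1-\alpha .$$

We let $\kappa^*$ be the infimum of $\kappa$ over procedures whose mechanism is $(\varepsilon,\delta)$-DP.

The guarantee is required for each fixed $A$ separately. When $k=d$, one can take $\mathcal C(Y,A)=A\,\mathcal C(Y,\mathrm{Id})$, so this case is the ordinary problem of one confidence region for $\mu$.

### 2.2 Differential privacy

Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ in one record. We use two known results.

**Lemma 2.2 (Amplification [18]).** Running a $(1,\delta)$-DP mechanism on a uniformly random subset containing a fraction $p$ of the records is $(\log(1+p(e-1)),p\delta)$-DP.

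**Lemma 2.3 (Private mean [9]).** Let $\delta\le\varepsilon/10$, $\beta\in(0,1)$, $d'=d+\log(n/\beta)$ and $n\ge Cd'\log(1/\delta)/\varepsilon$. There is a polynomial-time $(\varepsilon,\delta)$-DP mechanism with the following property. On i.i.d. $N(\mu,\Sigma)$ records, outside an event of probability $\beta$, it outputs $\bar\omega+\sigma S^{1/2}g$. Here $\bar\omega$ is the sample mean, $S\preceq4\Sigma$ is an empirical covariance, $g$ is an independent standard Gaussian vector, and $\sigma^2\le Cd'\log(1/\delta)/(n\varepsilon)^2$.

We also use two standard Gaussian facts [19].

**(G1)** For $p\le T$, the singular values of a $p\times T$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt T$, except with probability $2e^{-t^2/2}$.

**(G2)** There is $c_1>0$ such that, for $\Lambda\ge1$, if $\|\Gamma-\mathrm{Id}\|_F\le c_1/\Lambda$ then $N(0,\Gamma)$ and $N(0,\mathrm{Id})$ are $(1/4,e^{-2\Lambda})$-close.

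For (G2), under either law the log-likelihood ratio is $\sum_i v_i(g_i^2-1)+O(\|v\|^2)$ with $\|v\|=O(\|\Gamma-\mathrm{Id}\|_F)$, and Bernstein's inequality applies.

## 3 Privacy and accuracy of `GradedRep`

In this section we assume

$$\delta\le n^{-2},\qquad \Lambda\le d,\qquad n\ge C_0d\Lambda^3/\varepsilon^2. \tag{1}$$

**Parameters.** Set $N=\lfloor\varepsilon n/16\rfloor$, $R=10\Lambda$, $\gamma=e^{-2\Lambda}$ and $\lambda=18d^3/\gamma$. Let $w$ be the largest integer at most $d$ such that

$$\min\{k+\Lambda,w\}\cdot w\,d\,\Lambda^4\le c_0N^2. \tag{2}$$

We choose $c_0$ small and then $C_0$ large. Then $w\ge\Lambda$ and $e^\Lambda\ge100N$. Put $T=100\min\{k+\Lambda,w\}$.

Split the coordinates into $q=\lceil d/w\rceil$ consecutive blocks of size at most $w$, so that $qw\le2d$. For a vector or rectangular matrix, a subscript $b$ selects the rows in block $b$. For a square matrix it selects the diagonal block. Cholesky factors are lower triangular. The matrices in Algorithm 1 are as follows.

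- $\Delta$ is diagonal and equals $\lambda^{b-1}$ on block $b$.
- $G$ is a $d\times T$ standard Gaussian matrix.
- $D$ is block diagonal, and $D_b$ is the Cholesky factor of $G_bG_b^\top/T$.
- $U$ is strictly block lower triangular, with independent entries uniform on $[-\frac1{2d},\frac1{2d}]$.

**The filter.** For $I\subseteq[N]$, let $S_I=\sum_{t\in I}x_tx_t^\top$ have Cholesky factor $L_I$. The *leverage* of $t$ in $I$ is $\|L_I^{-1}x_t\|^2$. Define

$$a(I)=\max_{t\in I}\max_b\|(L_I^{-1}x_t)_b\|,$$

with $a(I)=\infty$ if $S_I$ is singular.

Start from $I_0=[N]$ and perform $R$ steps, breaking ties by index. If some point has leverage above $1/(2R)$ in $I_i$, delete it to obtain $I_{i+1}$. Otherwise delete a point attaining $a(I_i)$. A set with singular $S_{I_i}$ is left unchanged.

Let $a_j=10\sqrt{w/N}\,(1+1/R)^j$. The *score* is the least $j<R$ such that $a(I_i)\le a_j$ for some $i\le j$, and the filter returns the first such $I_i$. If there is no such $j$, the score is $R$. The ladder of thresholds is adapted from [9, 20], and the noisy test is propose-test-release [21].

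**Privacy.** Let $\mathcal F_I$ denote the law of $F$ in step 4 when the index set is $I$.

**Theorem 3.1.** Under (1), `GradedRep` is $(\varepsilon,\delta)$-DP on all inputs.

*Proof.* Let $x,x'\in(\mathbb R^d)^N$ differ at index $t^*$. By Claim A.2, their scores differ by at most one. If either score is $R$, both runs abort with probability at least $1-\gamma$.

Otherwise the test is $(1/2,0)$-DP. Let $I,I'$ be the returned sets and put $J=(I\cap I')\setminus\{t^*\}$. The datasets agree on $J$, and $|I\setminus J|,|I'\setminus J|\le R$. By Claim A.3, both $\mathcal F_I$ and $\mathcal F_{I'}$ are $(1/4,4\gamma)$-close to $\mathcal F_J$. Hence steps 3 and 4 are $(1,20\gamma)$-DP, and $20\gamma\le\delta$.

One record affects at most one difference, so Lemma 2.2 makes steps 2–4 $(\varepsilon,\delta)$-DP. Step 1 is $(\varepsilon,\delta)$-DP and uses disjoint records. ∎

**Validity and size.** Given $A$, the analyst computes

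$$\hat\Gamma=\frac{64\lambda^{2(q-1)}}{N}AFF^\top A^\top,\qquad \mathcal C=\{u:(u-A\hat\mu)^\top\hat\Gamma^{-1}(u-A\hat\mu)\le Ck/n\}.$$

**Theorem 3.2.** Under (1), this polynomial-time procedure has inflation at most $\exp(C+C\Lambda^6\ell)$.

*Proof.* The $x_t$ are i.i.d. $N(0,\Sigma)$. By (G1), except with probability $\gamma$, we have $S_{[N]}\preceq4N\Sigma$ and $S_{[N]\setminus\{t\}}\succeq N\Sigma/4$ for all $t$.

Fix $t$. Let $z=L_{[N]\setminus\{t\}}^{-1}x_t$ and $v_b=\sum_{b'\le b}\|z_{b'}\|^2$. The Sherman–Morrison formula, applied to leading principal submatrices, gives

$$\|(L_{[N]}^{-1}x_t)_b\|^2=\frac{v_b}{1+v_b}-\frac{v_{b-1}}{1+v_{b-1}}\le\|z_b\|^2 .$$

Condition on the other points, with $S_{[N]\setminus\{t\}}\succeq N\Sigma/4$. Then $z_b$ is centered Gaussian with covariance at most $(4/N)\mathrm{Id}$. So $\|z_b\|\le a_0$ except with probability $2e^{-8w}$. By a union bound, with probability $1-O(\gamma)$ the score is $0$, the returned set is $[N]$, and there is no abort.

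Except with further probability $O(\gamma)$,

$$\tfrac1{16}\lambda^{-2(q-1)}AS_{[N]}A^\top\preceq AFF^\top A^\top\preceq9\lambda^{2(q-1)}AS_{[N]}A^\top.$$

In the first case of step 4, this follows from (G1) for a $k\times T$ matrix and from $\mathrm{Id}\preceq\Delta\preceq\lambda^{q-1}\mathrm{Id}$. In the second case, the singular values of $D$ lie in $[1/2,3/2]$ by (G1). So do those of $\mathrm{Id}+U$, since $\|U\|\le1/2$. In both cases we conclude that

$$A\Sigma A^\top\preceq\hat\Gamma\preceq C\lambda^{4(q-1)}A\Sigma A^\top. \tag{3}$$

Apply Lemma 2.3 with $\beta=\alpha/4$. By (1), $\sigma^2\le C/n$. Markov's inequality then gives $\|(A\Sigma A^\top)^{-1/2}A(\hat\mu-\mu)\|^2\le Ck/n$ with probability at least $1-\alpha/2$. Together with (3), this gives coverage, with $\log\kappa\le C+C\Lambda(q-1)$.

If $w=d$, then $q=1$. Otherwise $w+1$ violates (2), so

$$q-1\le\frac{2d}{w+1}\le C\min\left\{\frac{(k+\Lambda)d^2\Lambda^4}{N^2},\frac{d^{3/2}\Lambda^2}{N}\right\}\le C\Lambda^5\ell.\qquad∎$$

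## 4 Optimality of `GradedRep`

**Theorem 4.1.** Let $n\ge d/\varepsilon^2$ and $\delta\le n^{-2}$. Every $(\varepsilon,\delta)$-DP procedure with inflation $\kappa$ satisfies

$$\log\kappa\ge c\,\ell-C\log d .$$

Combining Theorems 3.1, 3.2 and 4.1 gives our main result.

**Corollary 4.2.** Under (1),

$$c\,\ell-C\log d\le\log\kappa^*\le C+C\Lambda^6\ell.$$

In particular, constant inflation is attainable once $n\varepsilon\ge\Lambda^3d\sqrt k$, and inflation $d^{O(1)}$ requires $n\varepsilon=\Omega(d\sqrt k/\log d)$.

We now prove Theorem 4.1, using notation independent of Section 3. Since $n\varepsilon\ge d$, we have $\ell\le\min\{k,\sqrt d\}$. The theorem is trivial when $\ell$ is bounded, so assume $k\ge36$ and $n\varepsilon\le d^{3/2}$. Put

$$r=\lfloor k/3\rfloor,\qquad m=d-r,\qquad L=\log(\kappa d).$$

We must show that $L\ge c\,\ell$.

### 4.1 The prior and the query

Let $B$ be a random unit lower triangular $d\times d$ matrix whose free entries are independent, with law $N(0,d^{4i})$ in row $i$. Write $\pi$ for its density. Independently, let $\mu\sim N(0,\tau^2\mathrm{Id})$. The records are $\mu+B^{-1}Z_t$, where the $Z_t$ are independent standard Gaussian vectors. Thus $\Sigma=(B^\top B)^{-1}$. Choose $\tau$ so large that $\Sigma\preceq n\tau^2\mathrm{Id}$ with probability at least $7/8$.

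Write

$$B=\begin{pmatrix}B_1&0\\HB_1&B_2\end{pmatrix},\qquad H=(\Theta\ \ H')\in\mathbb R^{r\times m},\qquad\Theta\in\mathbb R^{r\times r}.$$

The coordinates $(B_1,B_2,H)$ preserve Lebesgue measure. So does left multiplication of $B$ by a unit lower triangular matrix.

Let $B^\circ$ be obtained from $B$ by setting $\Theta=0$. The query $A$ consists of the first $k-r$ rows and the last $r$ rows of $B^\circ$. It does not depend on $\Theta$, and

$$A\Sigma A^\top=S_\Theta S_\Theta^\top,\qquad\text{where } S_\Theta(u,v)=(u,\ v-\Theta u_{\le r})$$

for $u\in\mathbb R^{k-r}$ and $v\in\mathbb R^r$. Since $\det S_\Theta=1$, we have $\operatorname{vol}W_{A,\Sigma}\le(2\pi e/n)^{k/2}$.

### 4.2 Privacy bounds the Fisher information

We regard the addition of $\mu$ as part of the mechanism, which is then DP as a function of the points $B^{-1}Z_t$. The next lemma is a form of the score attack [13, 22]. It is our only use of privacy.

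**Lemma 4.3.** Fix $B$ and let $V=\mathbb E[\sum_t(Z_tZ_t^\top-\mathrm{Id})\mid Y]$. Then $\mathbb E\|V\|_F^2\le C(n\varepsilon)^2$.

*Proof.* Let $J=\mathbb E\|V\|_F^2$ and $h(y,z)=\langle V(y),zz^\top-\mathrm{Id}\rangle$, so that $J=\sum_t\mathbb E\,h(Y,Z_t)$.

Fix $t$. Let $P$ be the law of $(Y,Z_t)$ and $Q$ the product of its marginals. Resampling record $t$ shows that $P$ and $Q$ are $(\varepsilon,\delta)$-close. Their densities with respect to $P+Q$ satisfy

$$|p-q|\le2\varepsilon q+\rho,\qquad \rho=(p-e^\varepsilon q)_++(q-e^\varepsilon p)_+ ,$$

where $\rho\le p+q$ and $\int\rho\le2\delta$. Also $\mathbb E_Qh=0$ and $\mathbb E_Qh^2=2J$. By Cauchy–Schwarz,

$$\mathbb E_Ph\le2\varepsilon\sqrt{2J}+\sqrt{2\delta}\,(\mathbb E_Ph^2+\mathbb E_Qh^2)^{1/2}.$$

We have $|h|\le\|V\|(\|z\|^2+d)$. Jensen's inequality and (G1) give $\mathbb E\|V\|^4\le C(nd)^2$. So both second moments are at most $Cnd^3$, and

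$$J\le2n\varepsilon\sqrt{2J}+Cn\sqrt\delta\,\sqrt n\,d^{3/2}.$$

The last term is at most $Cnd\le C(n\varepsilon)^2$. Solving for $J$ proves the lemma. ∎

Let $\nu$ be the law of $Y$ when $B=\mathrm{Id}$. Under any $B$, the release has a positive density $p_B$ with respect to $\nu$, namely the conditional expectation of the Gaussian likelihood ratio. Define the unit vector

$$\psi(B,y)=\sqrt{\pi(B)p_B(y)}\ \in L^2(dB\otimes\nu).$$

For $i>j$, let $g_{ij}(t)=\mathrm{Id}+tE_{ij}$. Left multiplication by this matrix adds $t$ times row $j$ to row $i$.

Consider the family of densities $\psi^2(g_{ij}(t)B,y)$. By Fubini's theorem it is locally absolutely continuous in $t$ for almost every $(B,y)$. Its Fisher information does not depend on $t$, by invariance of $dB$. Its score at $t=0$ is $-V_{ij}$ plus the score of the prior. The latter has second moment $\mathbb E\|\text{row}_j(B)\|^2/d^{4i}\le d^{-3}$.

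Write $4e_{ij}^2$ for this Fisher information. Integrating the derivative of $\psi$ along the family and using Lemma 4.3 gives

$$\|\psi(g_{ij}(t)\,\cdot\,,\cdot)-\psi\|_2\le|t|\,e_{ij},\qquad \mathcal E:=\sum_{i>j}e_{ij}^2\le C(n\varepsilon)^2. \tag{4}$$

### 4.3 From an arbitrary release to a random matrix

Take the unitary Fourier transform of $\psi$ in $H$, with kernel $e^{-\mathrm i\operatorname{tr}(H\Xi)}$ for $\Xi\in\mathbb R^{m\times r}$. Let $\varphi(\Xi)$ be the $L^2$ norm of $\hat\psi(\Xi,B_1,B_2,y)$ over the remaining variables. By Plancherel's theorem, $\varphi^2$ is a probability density. From now on, $\Xi$ is a random matrix with this density, and $\xi_1,\dots,\xi_m\in\mathbb R^r$ are its rows.

For $j\le m<i$, the map $g_{ij}(t)$ translates one entry of $H$ by $t$. So (4), Plancherel's theorem and Fatou's lemma give

$$\mathbb E\|\Xi\|_F^2\le\mathcal E\le Cd^3. \tag{5}$$

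For $j<i\le m$, regard $g=g_{ij}(t)$ as an $m\times m$ matrix. It acts by $(H,B_1)\mapsto(Hg^{-1},gB_1)$. On the Fourier side this becomes $(\Xi,B_1)\mapsto(g\Xi,gB_1)$. Invariance of $dB_1$ and the reverse triangle inequality give $\|\varphi(g\,\cdot)-\varphi\|_2\le|t|e_{ij}$. Hence the corresponding weak derivatives exist in $L^2$, and

$$\sum_{j<i\le m}\|\xi_j\cdot\nabla_{\xi_i}\varphi\|_2^2\le\mathcal E. \tag{6}$$

### 4.4 Accuracy forces high rank

Let $\Xi_0$ be the top $r\times r$ block of $\Xi$. It is the variable dual to $\Theta$. Let $h=\lfloor r/4\rfloor\ge3$. By (5), we can fix $M=Cd^{3/2}$ with $\mathbb P(\|\Xi\|_F>M)\le0.01$.

**Lemma 4.4.** There is a constant $C_2$ such that, with $\eta=e^{-C_2L}$,

$$\mathbb P\big(\|\Xi\|_F\le M\ \text{ and }\ \sigma_{h+1}(\Xi_0)>\eta\big)\ge0.18 .$$

*Proof.* Let $K=\sqrt{2n}\,\mathcal C(Y,A)$. When the volume bound in Definition 2.1 holds, $\operatorname{vol}K\le e^{kL}$. For a set $K$ of at most this volume, define

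$$\mathcal T(K)=\Big\{\Theta:\ \sup_{z}\ N(z,S_\Theta S_\Theta^\top)(K)>1/8\Big\}.$$

For larger sets put $\mathcal T(K)=\emptyset$. The supremum may be restricted to rational $z$, which ensures measurability. By Claim A.4, $\operatorname{vol}\mathcal T(K)\le e^{Cr^2L}$.

Given $B$, the records and $Y$, the mean $\mu$ is Gaussian with covariance $(n\Sigma^{-1}+\tau^{-2}\mathrm{Id})^{-1}$. When $\Sigma\preceq n\tau^2\mathrm{Id}$, this covariance dominates $\Sigma/(2n)$. The conditional law of $\sqrt{2n}A\mu$ is then a mixture of translates of $N(0,S_\Theta S_\Theta^\top)$. Averaging Definition 2.1 over the prior gives

$$\tfrac12\le\mathbb P(\Theta\in\mathcal T(K))+\tfrac18+\tfrac18 .$$

Let $\Pi$ be multiplication by the indicator of $\{\Theta\in\mathcal T(K)\}$. We have shown that $\|(1-\Pi)\psi\|_2^2\le3/4$.

Let $\mathcal S=\{\Xi_0:\|\Xi_0\|_F\le M,\ \sigma_{h+1}(\Xi_0)\le\eta\}$, and let $\hat\Pi$ be the Fourier multiplier in $\Theta$ with symbol $1_{\mathcal S}$. By Claim A.5, $\operatorname{vol}\mathcal S\le(108Mr^{3/2}\eta)^{r^2/2}$.

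We now use the uncertainty argument of Donoho and Stark [23]. Fix all variables except $\Theta$. This fixes $K$, because $A$ does not involve $\Theta$. On this fiber, the Hilbert–Schmidt norm of $\hat\Pi\Pi$ is at most $(\operatorname{vol}\mathcal T(K)\operatorname{vol}\mathcal S)^{1/2}$. For $C_2$ large, this is at most $0.03$ on every fiber. Therefore

$$\mathbb P(\Xi_0\in\mathcal S)^{1/2}=\|\hat\Pi\psi\|_2\le0.03+\sqrt{3/4}<0.9 .$$

The event in the lemma thus has probability at least $1-0.81-0.01$. ∎

### 4.5 Completing the proof

We use Hardy's inequality. If $f\in H^1(\mathbb R^r)$ and $P$ is an orthogonal projection of rank $s\ge3$, then

$$\int\|\nabla f\|^2\ge\frac{(s-2)^2}{4}\int\frac{f(u)^2}{\|Pu\|^2}\,du. \tag{7}$$

This is the classical inequality in $\mathbb R^s$, applied on each slice parallel to the range of $P$.

Fix $3\le s\le h$. Let $O\in\mathbb R^{r\times s}$ contain the top $s$ right singular vectors of $\Xi_0$. For $i\ge r$, put $\Gamma_i=\sum_{j\le i}\xi_j\xi_j^\top$, which is almost surely invertible. For $r<i\le m$, define

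$$v_i=\xi_i^\top O\,(O^\top\Gamma_{i-1}O)^{-1}O^\top\xi_i .$$

Fix such an $i$ and all rows other than $\xi_i$. This fixes $O$ and $\Gamma_{i-1}$. In the variable $u=\Gamma_{i-1}^{-1/2}\xi_i$ we have

$$\sum_{j<i}(\xi_j\cdot\nabla_{\xi_i}\varphi)^2=\|\nabla_u\varphi\|^2,\qquad v_i=\|Pu\|^2,$$

where $P$ projects onto the range of $\Gamma_{i-1}^{1/2}O$. By (6), almost every such slice of $\varphi$ lies in $H^1$. Apply (7), integrate over the other rows, and sum over $i$. This gives

$$\mathcal E\ge\frac{(s-2)^2}{4}\ \mathbb E\sum_{i=r+1}^m\frac1{v_i}. \tag{8}$$

Let $L_1=\log(M/\eta)\le CL$. On the event of Lemma 4.4, the matrix determinant lemma gives

$$\sum_{i=r+1}^m\log(1+v_i)=\log\frac{\det(O^\top\Gamma_mO)}{\det(O^\top\Gamma_rO)}\le\log\frac{M^{2s}}{\eta^{2s}}=2sL_1 .$$

The sum has $m-r\ge d/3$ terms. The function $x\mapsto1/(e^x-1)$ is convex and decreasing, so on the same event

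$$\sum_{i=r+1}^m\frac1{v_i}\ge\frac{d/3}{\exp(6sL_1/d)-1}. \tag{9}$$

If $L_1>d/3$ we are done, because $\ell\le\sqrt d$. Otherwise take $s=\min\{h,\lfloor d/L_1\rfloor\}\ge3$. The exponent in (9) is then at most $6$. Combining (4), (8), (9) and Lemma 4.4,

$$C(n\varepsilon)^2\ge\mathcal E\ge c\,\frac{s\,d^2}{L_1}\ge c\min\left\{\frac{kd^2}{L_1},\frac{d^3}{L_1^2}\right\}.$$

Hence $L_1\ge c\,\ell$, which proves Theorem 4.1. ∎

## 5 Discussion

In the scalar asymptotic setting of [6], a private estimator with lower-order noise yields a tight interval. Our results quantify what changes with dimension. At constant $\varepsilon$, estimating a Gaussian mean takes about $d$ samples. A release that supports $k$-dimensional inference takes about $d\sqrt k$, which is the cost of composing $k$ replicates. With polynomially fewer samples, the regions become exponentially large. The lower bound also holds in every nonparametric model that contains the Gaussians.

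The results have limitations. The upper bound is proved only for Gaussian data, and its constants are not intended for practical use. The two bounds on $\log\kappa^*$ differ by logarithmic terms. The hard covariances are very ill conditioned. Some ill conditioning is necessary, since knowing that $\mathrm{Id}\preceq\Sigma\preceq K\,\mathrm{Id}$ allows inflation $O(\sqrt K)$ without learning any shape. We leave open the optimal dependence on $K$, and whether a black-box method for general estimators can attain the same tradeoff.

## A Complementary claims and missing proofs

### A.1 Claims used for privacy

We use the notation of Section 3. Put $\zeta=3a_0\sqrt{qR}$. By (1), $\zeta\le1/(100R)$. If $a(I)\le3a_0$, then every leverage in $I$ is at most $\zeta^2/R$.

**Claim A.1 (Deleting points).** Let $J\subseteq I$ with $S_I\succ0$. Let $X$ have columns $L_I^{-1}x_t$ for $t\in I\setminus J$, and suppose $\|X\|^2\le1/2$. Then $L_J=L_IM$, where $M$ is the Cholesky factor of $\mathrm{Id}-XX^\top$. For every block $b$ and vector $y$,

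$$0\preceq\mathrm{Id}-M_bM_b^\top\preceq2X_bX_b^\top,\qquad\|M_b(M^{-1}y)_b-y_b\|\le2\|X_b\|\,\|y\|.$$

*Proof.* The first assertion follows from $S_J=L_I(\mathrm{Id}-XX^\top)L_I^\top$. Let $X_<$ and $y_<$ collect the rows before block $b$. Put $K=(\mathrm{Id}-X_<X_<^\top)^{-1}$, so that $\|K\|\le2$. Block elimination gives

$$M_bM_b^\top=\mathrm{Id}-X_b(\mathrm{Id}+X_<^\top KX_<)X_b^\top,\qquad M_b(M^{-1}y)_b=y_b+X_bX_<^\top Ky_< .$$

Both bounds follow. ∎

**Claim A.2.** The score has sensitivity one.

*Proof.* Let $x,x'$ differ at $t^*$, and let $x$ have score $j$. By symmetry, it suffices to show that $x'$ has score at most $j+1$. We may assume $j\le R-2$.

Let $I$ be the set returned on $x$ and put $J=I\setminus\{t^*\}$. By Claim A.1,

$$a(J)\le a_j\frac{1+2\zeta}{\sqrt{1-2\zeta^2}}\le a_j(1+3\zeta)\le3a_0 .$$

This holds for both datasets, since they agree on $J$.

Run the filter on $x'$. Consider the first step that deletes some $t\in J$, and let $I'_i\supseteq J$ be the set just before it. At most $j+1$ indices lie outside $J$, so $i\le j+1$. Leverage decreases when points are added, so $t$ has leverage at most $\zeta^2/R<1/(2R)$ in $I'_i$. The second deletion rule was therefore used. Thus all leverages in $I'_i$ are at most $1/(2R)$, and $t$ attains $a(I'_i)$ in some block $b$.

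Claim A.1 now applies to $J\subseteq I'_i$, with $\|X_b\|\le\sqrt R\,a(I'_i)$. Take $y=L_{I'_i}^{-1}x_t$, which has norm at most $\zeta/\sqrt R$. Since $\|M_b\|\le1$, we obtain $a(I'_i)\le a(J)+2\zeta a(I'_i)$. Hence

$$a(I'_i)\le a_j\frac{1+3\zeta}{1-2\zeta}\le a_{j+1}.\qquad∎$$

**Claim A.3.** If $J\subseteq I$, $a(I)\le3a_0$ and $|I\setminus J|\le R$, then $\mathcal F_I$ and $\mathcal F_J$ are $(1/4,4\gamma)$-close.

*Proof.* Claim A.1 applies because $\|X\|\le\zeta$. Let $M_0$ be the block diagonal part of $M$. Then $\|M\|\le1$ and $\|M_0^{-1}\|\le2$. By (2), for $c_0$ small,

$$T\|M_0M_0^\top-\mathrm{Id}\|_F^2\le Tq\,(18Ra_0^2)^2\le\frac{C\,T\,w\,d\,\Lambda^2}{N^2}\le\Big(\frac{c_1}{2\Lambda}\Big)^2. \tag{10}$$

*First case of step 4.* It suffices to compare $G$ with $\tilde MG$, where $\tilde M=\Delta^{-1}M\Delta$. The entries of $\tilde M-M_0$ are at most $1/\lambda$ in absolute value. So

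$$\sqrt T\,\|\tilde M\tilde M^\top-\mathrm{Id}\|_F\le\frac{c_1}{2\Lambda}+\frac{3d\sqrt T}{\lambda}\le\frac{c_1}{\Lambda}.$$

Now apply (G2) in dimension $dT$.

*Second case of step 4.* Put $Q=\Delta(\mathrm{Id}+U)\Delta^{-1}$. We must compare $DQ$ with $MDQ$. The matrix $M_0D$ is the same function of $M_0G$ as $D$ is of $G$. By (10) and (G2), $DQ$ and $M_0DQ$ are therefore $(1/4,\gamma)$-close. It remains to show that $M_0DQ$ and $MDQ$ are within total variation distance $2\gamma$.

Condition on $D$. Except with probability $\gamma$, its singular values lie in $[1/2,3/2]$. The matrix $D^{-1}M_0^{-1}MD$ is then block lower triangular, has identity diagonal blocks, and has norm at most $6$. So it equals $\Delta(\mathrm{Id}+E)\Delta^{-1}$, where $E$ is strictly block lower triangular with entries at most $6/\lambda$ in absolute value. Thus

$$MDQ=M_0D\Delta(\mathrm{Id}+U')\Delta^{-1},\qquad U'=U+E(\mathrm{Id}+U).$$

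The map $U\mapsto U'$ is an affine volume-preserving bijection of the strictly block lower triangular matrices. On the support of $U$, it moves each entry by at most $9/\lambda$. The total variation distance between $U$ and $U'$ equals the probability that $U'$ leaves this support. That probability is at most $18d^3/\lambda=\gamma$. ∎

### A.2 Claims used for the lower bound

We use the notation of Section 4, in which $k\le4r$ and $L\ge\log k$.

**Claim A.4.** If $\operatorname{vol}K\le e^{kL}$, then $\operatorname{vol}\mathcal T(K)\le e^{Cr^2L}$.

*Proof.* Let $\mathcal B\subset\mathbb R^k$ be the centered ball of radius $4\sqrt k$. Its standard Gaussian measure is at least $15/16$. The density of $N(z,S_\Theta S_\Theta^\top)$ is at most one. So for each $\Theta\in\mathcal T(K)$ there is a $z$ for which $K_\Theta=K\cap(z+S_\Theta\mathcal B)$ has volume at least $1/16$.

Take $\Theta,\Theta'\in\mathcal T(K)$ and put $E=(\Theta-\Theta')/2$. Bound $1_{\mathcal B}(u)$ by $\exp(1-\|u\|^2/(16k))$, and integrate the product of the two resulting Gaussian functions. The sum of their quadratic forms has determinant

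$$\det\big((S_\Theta S_\Theta^\top)^{-1}+(S_{\Theta'}S_{\Theta'}^\top)^{-1}\big)=2^k\det(\mathrm{Id}+E^\top E),$$

and distinct centers only decrease the integral. Hence

$$\operatorname{vol}(K_\Theta\cap K_{\Theta'})\le e^2(8\pi k)^{k/2}\det(\mathrm{Id}+E^\top E)^{-1/2}. \tag{11}$$

Let $p=\lceil64e^{kL}\rceil$. If $p$ of the sets $K_\Theta$ had pairwise intersections of volume at most $1/(16p)$, their union would have volume at least $p/32>\operatorname{vol}K$. So a maximal family with this property has fewer than $p$ members. By maximality and (11), $\mathcal T(K)$ is covered by $p$ translates of

$$\{2E:\ \det(\mathrm{Id}+E^\top E)\le e^{CkL}\}.$$

This set has volume at most $2^{r^2}e^{CkLr}\int\det(\mathrm{Id}+E^\top E)^{-r}dE$.

To bound the integral, let $D_j$ be the determinant formed from the first $j$ rows of $E$. Integrating $D_j^{-a}$ over row $j$ gives

$$D_{j-1}^{-a+1/2}\int_{\mathbb R^r}(1+\|u\|^2)^{-a}du.$$

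Start with $j=a=r$ and iterate. Every exponent used satisfies $a\ge(r+1)/2$, so each factor is at most $\pi^{(r+1)/2}/\Gamma(\frac{r+1}{2})\le17$. The integral is therefore at most $17^r$, and the claim follows. ∎

**Claim A.5.** For $\eta\le1\le M$, we have $\operatorname{vol}\mathcal S\le(108Mr^{3/2}\eta)^{r^2/2}$.

*Proof.* Each matrix in $\mathcal S$ is within Frobenius distance $\eta\sqrt r$ of a product $PQ^\top$. Here $P,Q\in\mathbb R^{r\times h}$, $\|P\|_F\le M$, and $Q$ has orthonormal columns.

Take an $\eta$-net of the Frobenius ball of radius $M$ for $P$, and an $(\eta/M)$-net of the ball of radius $\sqrt r$ for $Q$. The number of pairs is at most $(3M\sqrt r/\eta)^{2rh}\le(3M\sqrt r/\eta)^{r^2/2}$. Rounding to the nets moves $PQ^\top$ by at most $2\eta$. So $\mathcal S$ is covered by this many cubes of side $6\eta\sqrt r$ in $\mathbb R^{r^2}$, which gives the bound. ∎
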